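\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumptionA}{Assumption (A)}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\begin{center}
{\Large\bf The Large Population Limit of Open-Loop Games\\[3pt] with Mutual Reflection on the Circle}
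\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $N$ Brownian players on a circle who cannot overtake. Each one is reflected off her two neighbours, chooses a bounded open-loop drift at a strongly convex cost, and pays for the reflection. For regular costs and a regular initial arrangement, we show that the limits of approximate Nash equilibria as $N\to\infty$ are exactly the weak solutions of a new forward--backward system. It is not the system suggested by the mean field principle. A player's effect on the crowd returns to her at leading order, and the Hamilton--Jacobi--Bellman equation is replaced by a formula built from a density-dependent heat kernel. The system has a deterministic solution on every horizon, which is the only weak solution when the horizon is short or the coupling is weak. The main step is a linear response formula for one player, uniform over all admissible controls of the others. An example shows that closed-loop approximate equilibria can have a continuum of other limits.
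\end{abstract}

\section{Introduction}

Mean field games (MFGs), which originate in \cite{HMC,LL}, rest on one principle: a member of a large population has no effect on the environment she faces, and may optimize as though it were given. Laayoun, Jarni and Missaoui \cite{LJM} construct equilibria in this sense for players who are reflected at a fixed wall and pay a price $h$ per unit of the reflection process $K$. In a lane of traffic, a corridor or a waiting line, however, what stops a player is usually another player.

This paper determines the large population limit in that situation. We place $N$ players on a circle of length one and lift their positions to the line, with $X^{j+N}=X^j+1$. They evolve according to
\begin{equation}\label{eq:state}
\begin{cases}
\mathrm{d}X^j_t=u^j_t\dd t+\mathrm{d}B^j_t+\mathrm{d}K^{j-1}_t-\mathrm{d}K^j_t,\qquad X^j_0=x_0(\xi_j),\quad \xi_j:=j/N,\\[3pt]
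X^j_t\le X^{j+1}_t,\qquad \displaystyle\int_0^T(X^{j+1}_t-X^j_t)\dd K^j_t=0 .
\end{cases}
\end{equation}
The continuous non-decreasing process $K^j$ starts at zero and prevents players $j$ and $j+1$ from crossing. Player $i$ chooses $u^i$ so as to minimize
\begin{equation}\label{eq:cost}
\begin{split}
J^i(u)=\E\Big[&\int_0^T f(t,\xi_i,X^i_t,u^i_t)\dd t+\int_0^T h^+(t,\xi_i)\dd K^i_t+\int_0^T h^-(t,\xi_i)\dd K^{i-1}_t\\
&+g(\xi_i,X^i_T)+N\int_0^T V(t,\xi_i,X^i_t)\dd t\Big].
\end{split}
\end{equation}
For $V=0$ this is a cost of the type used in \cite{LJM}, with one price for each side and no normalization. The optional last term values position in units of the mean spacing $1/N$.

For interactions through the empirical measure, the mean field principle has been justified in two main ways. One uses a smooth solution of the master equation \cite{CDLL}. The other uses compactness and identifies the limits of approximate equilibria as weak MFG solutions; see \cite{Fischer,Lacker16} for open-loop controls and \cite{Lacker20} for closed-loop controls. In these works the coefficients depend continuously on the empirical measure.

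With reflection at an exogenous boundary, equilibria are constructed in \cite{BBC,BWY,LJM,LM}, and their relation to $N$-player games is studied in \cite{BBC,BWY,Ricciardi,Approx}. Games in which ranks enter the rewards, but players overtake freely, appear in \cite{BZ}. Mutual reflection itself is classical in the absence of strategic behaviour. Harris \cite{Harris} found the anomalous fluctuations of a tagged particle. Hydrodynamic limits for hard rods and rank-based diffusions are proved in \cite{JR,Rost,Shkolnikov}. The $\sqrt t$ response of a driven particle in the symmetric exclusion process is due to \cite{BOMR,LOV}. Recent work on interaction through local times includes \cite{AZ,Atar,BHJ}. We know of no earlier limit theorem for Nash equilibria of mutually reflected players.

We find that the mean field principle fails for \eqref{eq:state}--\eqref{eq:cost}. A deviation displaces the other players by $O(1/N)$ only. But $K^i$ is of order $N$, so this displacement changes the deviator's cost by a quantity of order one. Theorem~\ref{thm:response} computes that quantity, uniformly over all admissible controls. Theorem~\ref{thm:limit} deduces that the limits of open-loop approximate equilibria are exactly the weak solutions of
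\[
\partial_tx+\tfrac12\partial_\xi\Big(\frac1{\partial_\xi x}\Big)=\alpha,\qquad
\alpha(t,\xi)=\operatorname*{arg\,min}_{u}\Big\{f(t,\xi,x(t,\xi),u)+u\,\E\big[p[\alpha](t,\xi)\,\big|\,\cF_t\big]\Big\}.
\]
Here $x(t,\xi)$ is the position of the player with label $\xi$, and $p[\alpha]$ is the explicit functional \eqref{eq:price}. A deterministic solution always exists, and it is the only weak solution under a smallness condition. We assume bounded drifts, unit volatility, regular data and strong convexity of $f$ in $u$. We prove no rate of convergence, and we do not claim that exact equilibria exist for finite $N$. The open-loop restriction cannot be dropped (Proposition~\ref{prop:examples}).

The notion of weak solution and the form of Theorem~\ref{thm:limit} follow Lacker \cite{Lacker16}. The closest precursor of Theorem~\ref{thm:response} is \cite{LOV}, where one particle has a constant bias and the others have none. Here every drift is an arbitrary bounded adapted process. The new ingredient is Lemma~\ref{lem:osc}, which shows that the displacement caused by a deviation varies slowly from player to player. It plays the role of the two-block estimate of \cite{GPV}, but it concerns the difference of two systems and uses no invariant measure.

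Section~\ref{sec:main} defines the two games and states the results. It also derives Theorem~\ref{thm:limit} from Theorem~\ref{thm:response} and gives examples. Section~\ref{sec:proof} proves Theorem~\ref{thm:response}. The parabolic estimates are collected in the Appendix.

\section{Assumptions and the main results}\label{sec:main}

We write $\T=\R/\Z$, and periodic means $1$-periodic. The centred Gaussian density of variance $s$ is $q_s$. Controls take values in a compact interval $U$, and $A:=\max_{u\in U}|u|$. Constants $C$ may change from line to line. Neither they nor the terms written $o(1)$ depend on the probability space, the controls or the player, and $C$ does not depend on $N$.

Let $\cU$ be the set of measurable maps $\alpha:[0,T]\times(0,1]\to U$, taken modulo null sets and extended periodically in the second variable. With the weak topology of $L^2$, it is convex, compact and metrizable.

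\subsection{The $N$-player game}

\begin{definition}
A \emph{profile} for $N\ge3$ players consists of
\begin{description}
\item[1)] a filtered probability space $(\Omega,\cF,\mathbb F,\PP)$ satisfying the usual conditions;
\item[2)] an $N$-dimensional $\mathbb F$-Brownian motion $(B^1,\dots,B^N)$;
\item[3)] progressively measurable $U$-valued processes $u=(u^1,\dots,u^N)$.
\end{description}
A \emph{deviation} is a progressively measurable $U$-valued process $v$ on the same space. We write $(v,u^{-i})$ for the profile in which $v$ replaces $u^i$. A profile is an \emph{$\varepsilon$-Nash equilibrium} if $J^i(u)\le J^i(v,u^{-i})+\varepsilon$ for all $i\in\{1,\dots,N\}$ and all deviations $v$.
\end{definition}

The sequences $u^j,B^j,K^j$ are extended to $j\in\Z$ with period $N$. System \eqref{eq:state} is the Skorokhod problem with normal reflection in the convex set $\{x^1\le\dots\le x^N\le x^1+1\}$. It has a unique solution for every continuous input, and the solution is non-anticipative \cite{Tanaka}. The individual $K^j$ are determined because the normals of the faces meeting at any point are linearly independent. We associate with a profile the step functions
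\[
u(t,\xi):=u_t^{\lceil N\xi\rceil},\qquad x^N(t,\xi):=X_t^{\lceil N\xi\rceil},
\]
so that $u$ is a random element of $\cU$.

\begin{assumptionA}
There are constants $L,\lambda>0$ such that the following hold, with $(t,\xi,x,u)$ ranging over $[0,T]\times[0,1]\times\R\times U$.
\begin{description}
\item[(A.1) (Initial arrangement)] $x_0\in C^2(\R)$, $x_0'>0$ and $x_0(\cdot+1)=x_0+1$.
\item[(A.2) (Running and terminal costs)] The functions $f$, $\partial_uf$ and $g$ are continuous and $L$-Lipschitz in $x$, and $f-\lambda u^2/2$ is convex in $u$.
\item[(A.3) (Reflection prices)] The functions $h^\pm$ and $\partial_th^\pm$ are continuous and bounded by $L$.
\item[(A.4) (Position cost)] The functions $V$ and $\partial_xV$ are continuous, and $\partial_xV$ is bounded by $L$ and $L$-Lipschitz in $x$.
\end{description}
\end{assumptionA}

Assumption (A) is in force throughout. Since the data may depend on $\xi$, the model includes hard rods of length $\ell/N$ on a circle of length $1+\ell$, whose positions are $X^j+\ell\xi_j$.

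\subsection{The limit game}

For $\alpha\in\cU$, consider
\begin{equation}\label{eq:flow}
\partial_tx+\tfrac12\partial_\xi\rho=\alpha,\qquad \rho=\frac1{\partial_\xi x},\qquad x(0,\cdot)=x_0 .
\end{equation}
A solution is a continuous function on $[0,T]\times\R$ such that $x(t,\xi+1)=x(t,\xi)+1$, the derivative $\partial_\xi x$ lies between two positive constants, and \eqref{eq:flow} holds in distributions. The number $\rho(t,\xi)$ is the density of the crowd around player $\xi$. The next result is a controlled version of the known hydrodynamic limits. It is proved in Section~\ref{sec:proof}.

\begin{proposition}\label{prop:flow}
For each $\alpha\in\cU$, equation \eqref{eq:flow} has a unique solution $x[\alpha]$. Its restriction to $[0,t]$ depends only on the restriction of $\alpha$ to $[0,t]$. The functions $x[\alpha]$ and $\rho[\alpha]$ are H\"older continuous and $C^{-1}\le\rho[\alpha]\le C$, with constants depending only on $A$, $x_0$ and an upper bound for $T$. Both depend continuously on $\alpha\in\cU$ in the uniform norm. Moreover,
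\[
\lim_{N\to\infty}\ \sup_{\text{profiles}}\ \E\|x^N-x[u]\|_\infty=0 .
\]
\end{proposition}

With $\rho=\rho[\alpha]$, let $H(t,\xi;s,\zeta)$, for $s>t$, solve
\begin{equation}\label{eq:H}
\partial_sH=\tfrac12\rho(s,\zeta)^2\,\partial_\zeta^2H,\qquad H(t,\xi;t,\zeta)=\lfloor\zeta-\xi\rfloor+\tfrac12 .
\end{equation}
That is, $H$ is the integral of the staircase datum against the fundamental solution of Theorem~\ref{thm:pde}(a). Its derivative $\partial_\zeta H$ is the heat kernel of $\partial_\zeta(\frac12\rho^2\partial_\zeta)$ on $\T$. Put $h:=h^++h^-$. For $(t,\xi)\in[0,T)\times[0,1]$, define the \emph{marginal cost of a push} by
\begin{equation}\label{eq:price}
\begin{split}
p[\alpha](t,\xi):={}&\tfrac12(h^+-h^-)(t,\xi)-h(T,\xi)H(t,\xi;T,\xi)\\
&+\int_t^T\Big[\partial_sh(s,\xi)\,H(t,\xi;s,\xi)+\partial_xV\big(s,\xi,x[\alpha](s,\xi)\big)\,\partial_\zeta H(t,\xi;s,\xi)\Big]\dd s .
\end{split}
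\end{equation}

\begin{remark}\label{rem:heuristic}
The following interpretation is not used in the proofs. Suppose that a player regards her neighbours as two nearby walls whose motion is given. She then expects a unit push to leave her in place, to raise $K^i$ by $\frac12$, and to lower $K^{i-1}$ by $\frac12$. The mean field principle thus predicts $p=\frac12(h^+-h^-)$. In reality the push spreads through the crowd according to the linearization of \eqref{eq:flow}, and the other terms of \eqref{eq:price} record its later effect on its author.
\end{remark}

The proof of the next proposition is in the Appendix.

\begin{proposition}\label{prop:price}
The functions $p[\alpha]$ are continuous and uniformly bounded, and they have a modulus of continuity in $\xi$ that is independent of $(t,\alpha)$. The map $\alpha\mapsto p[\alpha]$ is continuous from $\cU$ to the uniform norm. There is a constant $C_*$, depending only on $A$, $x_0$ and an upper bound for $T$, such that
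\begin{equation}\label{eq:lip}
L\|x[\alpha]-x[\tilde\alpha]\|_\infty+\|p[\alpha]-p[\tilde\alpha]\|_\infty\le C_*L\sqrt T\,\|\alpha-\tilde\alpha\|_\infty .
\end{equation}
\end{proposition}

Let $\hat a(t,\xi,x,p)$ be the minimizer of $u\mapsto f(t,\xi,x,u)+pu$ over $U$. By (A.2) it is continuous, and
\begin{equation}\label{eq:ahat}
|\hat a(t,\xi,x,p)-\hat a(t,\xi,\tilde x,\tilde p)|\le\lambda^{-1}\big(L|x-\tilde x|+|p-\tilde p|\big).
\end{equation}

\begin{definition}
A \emph{weak solution} of the limit game is a progressively measurable process $\alpha$ with values in $L^2([0,1];U)$, on a filtered probability space satisfying the usual conditions, such that
\begin{equation}\label{eq:solution}
\alpha(t,\xi)=\hat a\Big(t,\xi,\,x[\alpha](t,\xi),\,\E\big[p[\alpha](t,\xi)\,\big|\,\cF_t\big]\Big)\qquad \mathrm{d}\PP\dd t\dd\xi\text{-a.e.}
\end{equation}
It is a \emph{deterministic solution} if $\alpha$ is not random.
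\end{definition}

In \eqref{eq:solution} and below we take optional projections for rational $\xi$ and extend them by continuity. By Propositions~\ref{prop:flow} and \ref{prop:price}, the right-hand side of \eqref{eq:solution} then has a deterministic modulus of continuity in $\xi$, which does not depend on $\alpha$.

We can now state the two main results.

\begin{theorem}\label{thm:response}
Under Assumption (A), there is a sequence $\delta_N\to0$ such that, for every profile $u$, every player $i$ and every deviation $v$,
\[
\bigg|J^i(v,u^{-i})-J^i(u)-\E\int_0^T\Big[f(t,\xi_i,\bar x_t,v_t)-f(t,\xi_i,\bar x_t,u^i_t)+p[u](t,\xi_i)(v_t-u^i_t)\Big]\dd t\bigg|\le\delta_N,
\]
where $\bar x_t:=x[u](t,\xi_i)$.
\end{theorem}

\begin{theorem}\label{thm:limit}
Under Assumption (A), the following statements hold.
\begin{enumerate}
\item[(i)] The limit game has a deterministic solution.
\item[(ii)] Let $u_N$ be $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$. Their laws are tight in $L^2([0,T]\times[0,1])$ with its norm topology, and every limit point is the law of a weak solution.
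\item[(iii)] Conversely, the law of every weak solution is the limit of such a sequence.
\item[(iv)] If $C_*L\sqrt T<\lambda$, there is only one weak solution $\alpha^*$, and it is deterministic. In this case every sequence as in (ii) satisfies
\[
\E\|u_N-\alpha^*\|_{L^2}^2+\E\|x^N-x[\alpha^*]\|_\infty\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: existence.} The map $\alpha\mapsto\hat a(\cdot,\cdot,x[\alpha],p[\alpha])$ is continuous from $\cU$ to itself. The Schauder--Tychonoff theorem gives (i).

\textbf{Step 2: regrets.} For a profile $u$, set
\[
\pi(t,\xi):=\E[p[u](t,\xi)\mid\cF_t],\qquad a:=\hat a(\cdot,\cdot,x[u],\pi),\qquad r_i:=J^i(u)-\inf_vJ^i(v,u^{-i}).
\]
Since $v-u^i$ is adapted, $p[u]$ may be replaced by $\pi$ in Theorem~\ref{thm:response}. The integrand is then minimized pointwise by the deviation $v_t=a(t,\xi_i)$. It is strongly convex and Lipschitz in the control, so
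\begin{equation}\label{eq:regret}
\frac\lambda2\,\E\int_0^T|u^i_t-a(t,\xi_i)|^2\dd t-\delta_N\le r_i\le C\,\E\int_0^T|u^i_t-a(t,\xi_i)|\dd t+\delta_N .
\end{equation}

\textbf{Step 3: proof of (ii).} Let $\pi_N$ correspond to $u_N$. The lower bound in \eqref{eq:regret} and the equicontinuity in $\xi$ give
\begin{equation}\label{eq:almost}
\E\|u_N-\hat a(\cdot,\cdot,x[u_N],\pi_N)\|_{L^2}^2\to0 .
\end{equation}

We claim that $(\pi_N)$ is tight in $L^2$. The set $p[\cU]$ is compact in the uniform norm. Given $\eta>0$, choose a finite $\eta$-net $p_1,\dots,p_m$ in it. Then $\pi_N$ is within $\eta$ of $\sum_kM^k_t\,p_k(t,\xi)$, where $M^k_t$ is the conditional probability, given $\cF_t$, that $p_k$ is the first point of the net within $\eta$ of $p[u_N]$. A martingale with values in $[0,1]$ satisfies $\E\int_0^{T-s}|M_{t+s}-M_t|^2\dd t\le s$. It is therefore bounded in $L^2(\Omega;H^{1/4}(0,T))$ by a constant depending only on $T$. Hence the approximations are tight for each $\eta$, which proves the claim.

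Along a subsequence, $(u_N,\pi_N)$ converges in law in $\cU\times L^2$ to some $(\alpha,\pi)$. The map $(\alpha,\pi)\mapsto\hat a(\cdot,\cdot,x[\alpha],\pi)$ is continuous into $L^2$ with its norm topology. By \eqref{eq:almost}, $u_N$ converges in law for that topology as well, and $\alpha=\hat a(\cdot,\cdot,x[\alpha],\pi)$.

Let $\cF^0_s$ be generated by $(\alpha,\pi)\mathbf 1_{[0,s]}$. Let $\Xi$ be a bounded continuous function of this restriction, and let $e\in L^2$ vanish on $[0,s]\times[0,1]$. The identity
\[
\E\big[\Xi\,\langle\pi-p[\alpha],e\rangle\big]=0
\]
holds for $(u_N,\pi_N)$ and passes to the limit. By separability, for almost every $t$ we have $\E[\pi(t)-p[\alpha](t)\mid\cF^0_s]=0$ for all rational $s<t$, and hence the same given $\cF^0_{t-}$. By Lebesgue differentiation, $\alpha$ and $\pi$ have predictable versions. Finally, $\cF^0_{t-}$ and $\cF^0_{t+}$ agree modulo null sets for all but countably many $t$. Thus \eqref{eq:solution} holds for the usual augmentation of $(\cF^0_t)$.

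\textbf{Step 4: proof of (iii).} Take the version of $\alpha$ given by the right-hand side of \eqref{eq:solution}. Enlarge the space by independent Brownian motions, which leaves the conditional expectations unchanged, and set $u^i_t:=\alpha(t,\xi_i)$. Then $\|u-\alpha\|_\infty$ is bounded by a deterministic $o(1)$. By \eqref{eq:lip} and \eqref{eq:ahat}, so is $|u^i_t-a(t,\xi_i)|$. The upper bound in \eqref{eq:regret} gives $\max_ir_i\to0$.

\textbf{Step 5: proof of (iv).} Let $\alpha^*$ be a deterministic solution and $\alpha$ a weak one. Let $m$ be the essential supremum of $|\alpha-\alpha^*|$ over $(\omega,t,\xi)$. By \eqref{eq:lip}--\eqref{eq:solution}, $m\le\lambda^{-1}C_*L\sqrt T\,m$, so $m=0$. The convergence follows from (ii) and Proposition~\ref{prop:flow}.
\end{proof}

\subsection{Examples}

The first two examples show that the limit differs from the prediction in Remark~\ref{rem:heuristic}, which is $\alpha=0$ in both. The third concerns closed-loop play, in which the other players keep their feedback functions when one player deviates. Set
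\[
\theta(s):=\sum_{k\in\Z}q_s(k)\ge1,\qquad \alpha_\beta(t):=\int_0^{T-t}\big(\theta(s)-1+e^{-\beta s}\big)\dd s\quad(\beta\ge0).
\]

\begin{proposition}\label{prop:examples}
Let $U=[-A,A]$ with $A>0$, and let $f=u^2/2$ and $g=0$.
\begin{enumerate}
\item[(i)] Let $x_0(\xi)=\xi$, $h^\pm=0$, $V=-x$ and $A>\alpha_0(0)$. Then $\alpha_0$ is a deterministic solution, and $\alpha_0(t)\sim\sqrt{2(T-t)/\pi}$ as $t\uparrow T$.
\item[(ii)] Let $V=0$ and $h^+=h^-=h/2$ for a constant $h>0$. Let $x_0$ be $C^\infty$, with $\rho_0:=1/x_0'$ not constant. Then, for each $\xi$,
\[
p[0](0,\xi)=h\,\rho_0'(\xi)\sqrt{T/(8\pi)}+o(\sqrt T)\qquad\text{as }T\downarrow0 .
\]
In particular, $\alpha=0$ is not a solution for small $T$.
\item[(iii)] In the setting of (i), fix $\beta\ge0$. Let $y_t:=\frac1N\sum_{j=1}^N(X^j_t-X^j_0)-\int_0^t\alpha_\beta(s)\dd s$, and let $b(t,y)$ be the projection of $\alpha_\beta(t)-\beta y$ onto $U$. If all players use the feedback $b(t,y_t)$, no adapted deviation gains more than $o(1)$, and the controls converge to $\alpha_\beta$.
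\end{enumerate}
\end{proposition}

For small $T$, part (iii) gives a continuum of closed-loop limits although the weak solution is unique. This contrasts with the nondegenerate mean field setting of \cite{Lacker20}.

\begin{proof}
(i) If $\alpha$ does not depend on $\xi$, then $\rho=1$ and $\partial_\zeta H(t,\xi;s,\xi)=\theta(s-t)$. Hence $p[\alpha]=-\alpha_0$.

(ii) For $\alpha=0$ the inverse of $x(t,\cdot)$ solves the heat equation (see \eqref{eq:F}), so $D:=\rho^2/2$ is smooth. Put $c:=\rho_0(\xi)$ and $H_T(r,y):=H(0,\xi;Tr,\xi+\sqrt Ty)$. For the constant coefficient $c^2/2$, the solution of \eqref{eq:H} vanishes at $\zeta=\xi$ by symmetry. Comparing with it through \eqref{eq:duhamel}, we get
\[
T^{-1/2}H_T(1,0)=\int_0^1\!\!\int_\R q_{c^2(1-r)}(y)\Big[c\rho_0'(\xi)y+O\big(\sqrt T(y^2+r)\big)\Big]\partial_y^2H_T(r,y)\dd y\dd r .
\]
The same formula at a general point shows that $H_T$ differs from its constant-coefficient counterpart by $O(\sqrt T)$, locally uniformly. Hence $\partial_y^2H_T\to q'_{c^2r}$ in distributions. By \eqref{eq:Hbounds}, these functions are uniformly bounded away from $r=0$, and the regions $r\approx0$, $r\approx1$ and $|y|\gg1$ contribute uniformly little. The integral therefore converges to
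\[
c\rho_0'(\xi)\int_0^1\!\!\int_\R q_{c^2(1-r)}(y)\,y\,q'_{c^2r}(y)\dd y\dd r=-\frac{\rho_0'(\xi)}{\sqrt{2\pi}}\int_0^1(1-r)\dd r=-\frac{\rho_0'(\xi)}{\sqrt{8\pi}} .
\]
Since $p[0](0,\xi)=-hH_T(1,0)$, the expansion follows. As $p[0]$ is continuous, for small $T$ it is nonzero on a set of positive measure, and there $\hat a\ne0$.

(iii) Let player $i$ use $v$. Set
\[
\gamma_t:=v_t-b(t,y_t),\qquad S_t:=\int_0^tb(s,y_s)\dd s,\qquad \bar B:=\frac1N\sum_{j=1}^NB^j .
\]
The reflection terms cancel in the centre of mass, so
\begin{equation}\label{eq:y}
y_t=S_t-\int_0^t\alpha_\beta\dd s+\frac1N\int_0^t\gamma\dd s+\bar B_t .
\end{equation}
Given $v$, this is a Lipschitz equation for $y$, and Gronwall's lemma gives $\E\sup_t|y_t|^4\le CN^{-2}$. The projection is inactive for small $|y|$, so $|b(t,y)-\alpha_\beta(t)+\beta y|\le C|y|^4$. Taking expectations in \eqref{eq:y} yields $N\E y_t=\int_0^te^{-\beta(t-s)}\E\gamma_s\dd s+o(1)$, and then
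\[
N\,\E\Big[S_t-\int_0^t\alpha_\beta\dd s\Big]=\int_0^t\big(e^{-\beta(t-s)}-1\big)\E\gamma_s\dd s+o(1).
\]
The processes $X^j-S$ solve \eqref{eq:state} with drift $\gamma$ for player $i$ and drift zero for the others. Apply Theorem~\ref{thm:response} to the zero profile, with control set $[-2A,2A]$. It gives
\[
N\,\E\int_0^T(X^i_t-S_t)\dd t=c_{N,i}+\E\int_0^T\alpha_0\gamma\dd t+o(1),
\]
where $c_{N,i}$ does not depend on $v$. Combining the two formulas, and using $\E\sup_t|b(t,y_t)-\alpha_\beta(t)|\to0$, we obtain
\[
J^i=c'_{N,i}+\E\int_0^T\big(\tfrac12v^2-\alpha_\beta\gamma\big)\dd t+o(1)=c''_{N,i}+\tfrac12\,\E\int_0^T(v-\alpha_\beta)^2\dd t+o(1).
\]
The last integral tends to zero when player $i$ follows the feedback.
\end{proof}

\section{Proof of Theorem \ref{thm:response}}\label{sec:proof}

We first show that no profile can create large clusters or holes (Lemma~\ref{lem:density}), and deduce Proposition~\ref{prop:flow}. We then cut a deviation into $N$ small ones. Lemma~\ref{lem:osc} gives compactness for the response to a small deviation, and Lemma~\ref{lem:ident} identifies its limit.

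One identity is used repeatedly. Let $\Phi$ be smooth with $\Phi''$ periodic, and let $\kappa:=\Phi'(1)-\Phi'(0)$. Since $X^j=X^{j+1}$ on the support of $\mathrm{d}K^j$, It\^o's formula gives, for any $i$,
\begin{equation}\label{eq:ito}
\mathrm{d}\sum_{j=i+1}^{i+N}\Phi(X^j)+\kappa\dd K^i=\sum_{j=i+1}^{i+N}\Big[\big(u^j\Phi'+\tfrac12\Phi''\big)(X^j)\dd t+\Phi'(X^j)\dd B^j\Big].
\end{equation}
The choice $\Phi(y)=y$ controls the centre of mass. Hence $\sup_t\max_{0\le j\le2N}|X^j_t|$ has moments of all orders, bounded uniformly in $N$. The choice $\Phi(y)=y^2/2$ is the virial identity. It shows that $K^i_T$ is integrable, so the costs are finite.

\begin{lemma}\label{lem:density}
There is a constant $C_0$, depending only on $A$, $x_0$ and an upper bound for $T$, with the following property. Let $\cG_N$ be the closed set of configurations such that
\[
\frac{l-j}{C_0N}-N^{-2/3}\le x^l-x^j\le C_0\frac{l-j}{N}+N^{-2/3}\qquad\text{for all integers }j\le l .
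\]
Then $X_0\in\cG_N$, and for every profile the event $\Omega_N:=\{X_t\in\cG_N\text{ for all }t\le T\}$ has probability at least $1-CN^{-4}$.
\end{lemma}

\begin{proof}
The first assertion follows from (A.1). For the second we may assume that $N$ is large.

\textbf{Step 1.} Divide $\T$ into cells of length $r:=1/\lceil4N^{2/3}\rceil$. Fix a cell $I$ and a time $s$, and let $n$ be the number of players in $I$ at time $s$. Choose smooth functions $\phi_\pm$ on $\T$ as follows. The function $\phi_+$ satisfies $\mathbf 1_I\le\phi_+\le1$ and vanishes outside $I$ and the two adjacent cells. The function $\phi_-$ satisfies $0\le\phi_-\le\frac12\mathbf 1_I$ and equals $\frac12$ on the middle half of $I$. Let $\psi_\pm$ solve
\[
\partial_t\psi_\pm+\tfrac12\partial_y^2\psi_\pm\pm A|\partial_y\psi_\pm|=0,\qquad\psi_\pm(s,\cdot)=\phi_\pm .
\]
Classical solutions exist, by a contraction argument for Duhamel's formula and the Schauder estimates. They satisfy $0\le\psi_\pm\le\max\phi_\pm$.

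The products $\prod_{j=1}^N(1\pm\psi_\pm(t,X^j_t))$ are symmetric in the positions, so It\^o's formula for them contains no reflection term. As $|u^j|\le A$, both are supermartingales. Consequently
\[
\E\,2^{\pm n}\le\exp\Big(\pm\sum_{j=1}^N\psi_\pm(0,X^j_0)\Big).
\]
Each $\psi_\pm$ solves a linear equation with drift bounded by $A$, so Theorem~\ref{thm:pde}(c) applies. By (A.1), $\sum_{j=1}^N\phi_\pm(X^j_0+z)$ lies between $Nr/C$ and $CNr$ for every $z$. It follows that $\E2^n\le e^{CNr}$ and $\E2^{-n}\le e^{-Nr/C}$. By Markov's inequality, for a suitable $C_0$,
\[
\PP\big(n\notin[Nr/C_0,\,C_0Nr]\big)\le2e^{-Nr/C}.
\]
If $n$ lies in this range for every cell, then the inequalities defining $\cG_N$ hold at time $s$ with $2r$ in place of $N^{-2/3}$.

\textbf{Step 2.} Apply Step 1 to all cells and all times on a grid of mesh $TN^{-4}$. For $t\ge s$, convexity of the state space gives, in the Euclidean norm of $\R^N$,
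\[
\mathrm{d}|X_t-X_s|^2\le2(X_t-X_s)\cdot(u_t\dd t+\mathrm{d}B_t)+N\dd t .
\]
By the Burkholder--Davis--Gundy inequality, the maximal displacement during one step of the grid has $L^{16}$ norm at most $CN^{-3/2}$. It exceeds $1/N$ with probability at most $CN^{-8}$. A union bound completes the proof, because $2r+2/N\le N^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
\textbf{Step 1: uniqueness.} If $x$ and $\tilde x$ solve \eqref{eq:flow} for $\alpha$ and $\tilde\alpha$, the periodic function $z=x-\tilde x$ satisfies
\begin{equation}\label{eq:diff}
\partial_tz=\partial_\xi\big(\tfrac12\rho\tilde\rho\,\partial_\xi z\big)+\alpha-\tilde\alpha,\qquad z(0,\cdot)=0 .
\end{equation}
Testing with $z$ shows that $z=0$ on $[0,t]$ if $\alpha=\tilde\alpha$ on $[0,t]$.

\textbf{Step 2: compactness.} Let $(\Phi_n)$ enumerate the functions $y$, $\cos2\pi ky$ and $\sin2\pi ky$, $k\ge1$. Put $I_n(x):=\int_0^1\Phi_n(x(\xi))\dd\xi$. By \eqref{eq:ito},
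\begin{equation}\label{eq:hydro}
I_n(x^N(t))=I_n(x^N(0))+\int_0^t\!\!\int_0^1\big(u\Phi_n'+\tfrac12\Phi_n''\big)(x^N)\dd\xi\dd s+M^n_t,
\end{equation}
where $\E\sup_t|M^n_t|\le C_nN^{-1/2}$. Call a sample point \emph{good} if it lies in $\Omega_N$ and
\[
\sum_n2^{-n}C_n^{-1}\sup_t|M^n_t|\le N^{-1/4}.
\]
The good points have probability $1-o(1)$.

Take any sequence of profiles with $N\to\infty$, and one good point for each. Along a subsequence, $u\to\alpha$ in $\cU$. By \eqref{eq:hydro}, we may also assume that each $I_n(x^N(\cdot))$ converges uniformly to a continuous function.

Let $t_N\to t$. By the definition of $\cG_N$, the functions $x^N(t_N,\cdot)$ are relatively compact in the uniform norm, and their limit points have slopes in $[1/C_0,C_0]$. The $I_n$ separate such limits. Indeed, the trigonometric moments determine the derivative of the inverse function. This fixes $x$ up to a shift $x(\cdot+c)$, and such a shift adds $c$ to $\int_0^1x$. Therefore $x^N$ converges uniformly to a continuous function $x$, which satisfies \eqref{eq:hydro} with $u=\alpha$ and $M^n=0$.

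\textbf{Step 3: the equation.} Let $F(t,\cdot)$ be the inverse of $x(t,\cdot)$. Integrating $\Phi_n'(y)$ over one period of the signed region between two graphs, we find
\[
I_n(x(t))-I_n(x_0)=-\int_0^1\Phi_n'(y)\big(F(t,y)-F(0,y)\big)\dd y .
\]
The limit of \eqref{eq:hydro} thus states, one Fourier mode at a time, that
\begin{equation}\label{eq:F}
\partial_tF=\tfrac12\partial_y^2F-\alpha(t,F)\,\partial_yF .
\end{equation}
The last term is bounded by $AC_0$. By Theorem~\ref{thm:pde}(b), $F-y$ is bounded in $W^{1,2}_4([0,T]\times\T)$, and $F$ and $\partial_yF$ are uniformly H\"older continuous. Hence so are $x$ and $\rho=\partial_yF(t,x)$.

Mollification of $F$ preserves the bounds on $\partial_yF$. Passing to the limit in the formulas for the derivatives of an inverse function, we obtain
\[
\partial_tx=-\frac{\partial_tF}{\partial_yF}(t,x),\qquad\partial_\xi\rho=\frac{\partial_y^2F}{\partial_yF}(t,x).
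\]
Both belong to $L^4$, and \eqref{eq:F} becomes \eqref{eq:flow}.

\textbf{Step 4: conclusion.} Given $\alpha\in\cU$, apply Steps 2 and 3 to the deterministic controls $u^j_t=N\int_{\xi_{j-1}}^{\xi_j}\alpha(t,\xi)\dd\xi$. This proves existence, with the stated bounds. Continuity in $\alpha$ follows from the Arzel\`a--Ascoli theorem and uniqueness.

Suppose that $\PP(\|x^N-x[u]\|_\infty>\eta)\ge\eta$ along a sequence of profiles, for some $\eta>0$. We can then choose good points in these events. Along a subsequence, both $x^N$ and $x[u]$ converge to the same $x[\alpha]$, which is a contradiction. The moment bounds following \eqref{eq:ito} turn convergence in probability into convergence in mean.
\end{proof}

Now fix a profile $u$, a player $i$, and a progressively measurable process $\gamma$ such that $|\gamma|\le2A$ and $u^i+\gamma/N$ takes values in $U$. Let $(\tilde X,\tilde K)$ correspond to the profile $(u^i+\gamma/N,u^{-i})$, and set
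\[
\Delta^j:=\tilde X^j-X^j,\qquad w^j:=N^2\Delta^j,\qquad\Lambda^j:=N(\tilde K^j-K^j),\qquad\Gamma_t:=\int_0^t\gamma_s\dd s .
\]
The first three are $N$-periodic in $j$ and have finite variation in time. By \eqref{eq:state},
\begin{equation}\label{eq:balance}
w^j/N=\Gamma\,\mathbf 1_{\{j\equiv i\}}+\Lambda^{j-1}-\Lambda^j,\qquad\text{and hence}\qquad\frac1N\sum_{j=1}^Nw^j=\Gamma .
\end{equation}
Write $\|w_t\|_\infty=\max_j|w^j_t|$ and $\osc_t(\eta):=\max_{|j-l|\le\eta N}|w^j_t-w^l_t|$.

\begin{lemma}\label{lem:osc}
For $0<\eta\le1$,
\begin{equation}\label{eq:osc}
\E\int_0^T\|w_t\|_\infty^2\dd t\le C,\qquad\E\int_0^T\osc_t(\eta)^2\dd t\le C\big(\eta+N^{-1/3}\big).
\end{equation}
Moreover, with $|\Delta|^2=\sum_{j=1}^N(\Delta^j)^2$, almost surely
\begin{equation}\label{eq:l2}
\sup_t|\Delta_t|\le\frac{2AT}N,\qquad\sup_t\frac1N\sum_{j=1}^N(w^j_t)^2\le4A\int_0^T\|w_t\|_\infty\dd t .
\end{equation}
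\end{lemma}

\begin{proof}
\textbf{Step 1: energy.} Let $d_j:=\Delta^{j+1}-\Delta^j$. On the support of $\mathrm{d}K^j$ we have $d_j=\tilde X^{j+1}-\tilde X^j\ge0$. On the support of $\mathrm{d}\tilde K^j$ we have $d_j=-(X^{j+1}-X^j)\le0$. Summation by parts gives
\begin{equation}\label{eq:energy}
|\Delta_t|^2+2\cD_t=\frac2N\int_0^t\gamma_s\Delta^i_s\dd s,\qquad\cD_t:=\sum_{j=1}^N\int_0^t|d_j|\dd(K^j+\tilde K^j).
\end{equation}
This implies \eqref{eq:l2}.

\textbf{Step 2: a pair functional.} The dissipation $\cD$ sees $d_j$ only at collision times. We convert it into a bound that is integrated in time. Let
\[
\tau:=T\wedge\inf\{t:X_t\notin\cG_N\},\qquad Y:=\E\int_0^\tau\|w_t\|_\infty\dd t .
\]
The number $Y$ is finite by \eqref{eq:l2}. For $N^{-2/3}\le r\le1$, define
\[
k_{jl}:=e^{-|X^l-X^j|/r},\qquad\cE:=\sum_{j=1}^N\ \sum_{l>j}e^{-(X^l-X^j)/r}(\Delta^l-\Delta^j)^2,
\]
where $l$ ranges over all integers greater than $j$. The series is geometric in each residue class of $l$, and the terms with $l\equiv j$ vanish. So $\cE$ is a smooth function of $(X^j,\Delta^j)_{1\le j\le N}$, and
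\begin{gather*}
\frac12\sum_{j=1}^N\frac{\partial^2\cE}{\partial(X^j)^2}=\frac{\cE}{r^2},\qquad
R_j:=\frac{\partial\cE}{\partial X^j}=\frac1r\sum_{l\in\Z}\operatorname{sgn}(l-j)\,k_{jl}(\Delta^l-\Delta^j)^2,\\
S_j:=\frac{\partial\cE}{\partial\Delta^j}=2\sum_{l\in\Z}k_{jl}(\Delta^j-\Delta^l).
\end{gather*}
It\^o's formula reads
\begin{equation}\label{eq:pair}
\begin{split}
\mathrm{d}\cE={}&\Big(\frac\cE{r^2}+\sum_ju^jR_j+\frac\gamma NS_i\Big)\dd t+\sum_jR_j\dd B^j\\
&+\sum_j(R_{j+1}-R_j)\dd K^j+\sum_j(S_{j+1}-S_j)\dd(\tilde K^j-K^j),
\end{split}
\end{equation}
with sums over $1\le j\le N$. The $R_j$ are bounded, so the stochastic integral is a martingale.

Up to time $\tau$, the definition of $\cG_N$ gives $\sum_lk_{jl}\le CNr$ for every $j$. Also $\|\Delta\|_\infty\le Cr$ by \eqref{eq:l2}. Hence
\[
\cE\le CNr|\Delta|^2,\qquad|S_i|\le CNr\|\Delta\|_\infty,\qquad\Big|\sum_ju^jR_j\Big|\le\frac{2A}r\cE\le\frac\cE{2r^2}+2A^2\cE .
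\]
On the support of $\mathrm{d}K^j$ we have $k_{j+1,l}=k_{jl}$ for all $l$, so that
\[
r(R_{j+1}-R_j)=-2d_j^2+\sum_{l\ne j,j+1}\operatorname{sgn}(l-j)\,k_{jl}\big[(\Delta^l-\Delta^{j+1})^2-(\Delta^l-\Delta^j)^2\big].
\]
Thus $|R_{j+1}-R_j|\le4r^{-1}\|\Delta\|_\infty|d_j|\sum_lk_{jl}\le CNr|d_j|$ there.

On the support of $\mathrm{d}K^j+\mathrm{d}\tilde K^j$ we have $X^{j+1}-X^j\le|d_j|$, and so $|k_{j+1,l}-k_{jl}|\le r^{-1}|d_j|(k_{jl}+k_{j+1,l})$. Therefore
\[
|S_{j+1}-S_j|=2\Big|d_j\sum_lk_{j+1,l}+\sum_l(k_{j+1,l}-k_{jl})(\Delta^j-\Delta^l)\Big|\le CNr|d_j| .
\]
The second line of \eqref{eq:pair} is thus bounded in absolute value by $CNr\dd\cD$. Integrate up to $\tau$, take expectations and use \eqref{eq:energy}:
\begin{equation}\label{eq:pairbound}
\frac1{2r^2}\,\E\int_0^\tau\cE\dd t\le CNr\,\E\Big[\sup_{t\le\tau}|\Delta_t|^2+\cD_\tau+\frac1N\int_0^\tau\|\Delta_t\|_\infty\dd t\Big]\le\frac{Cr}{N^2}\,Y .
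\end{equation}

\textbf{Step 3: chaining.} For an integer $n$ with $N^{1/3}\le n\le N$, let
\[
P_n:=\sum_{j=1}^N\sum_{l=j+1}^{j+2n}(w^l-w^j)^2 .
\]
Take $r=n/N$. Up to time $\tau$, the pairs in this sum satisfy $k_{jl}\ge1/C$. So \eqref{eq:pairbound} gives
\[
\E\int_0^\tau P_n\dd t\le C\,\frac{n^3}N\,Y .
\]
Let $\bar w^j_n$ be the average of $w^j,\dots,w^{j+n-1}$. By Jensen's inequality, for all $j$ and all $l$ with $|l-j|\le n$,
\[
|w^j-\bar w^j_n|^2\le\frac{P_n}n,\qquad|\bar w^j_n-\bar w^j_{2n}|^2+|\bar w^j_n-\bar w^l_n|^2\le\frac{CP_n}{n^2}.
\]
Put $n_k:=2^k\lceil N^{1/3}\rceil$, and let $m\ge0$ be the first index with $n_m\ge\eta N/2$. Then $n_m\le\max(n_0,\eta N)$, and
\[
\osc_t(\eta)\le C\Big(\frac{P_{n_0}}{n_0}\Big)^{1/2}+C\sum_{k=0}^m\frac{P_{n_k}^{1/2}}{n_k}.
\]
By Minkowski's inequality,
\begin{equation}\label{eq:chain}
\E\int_0^\tau\osc_t(\eta)^2\dd t\le CY\Big(\frac{n_0}{\sqrt N}+\sum_{k=0}^m\sqrt{\frac{n_k}N}\Big)^2\le CY\big(\eta+N^{-1/3}\big).
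\end{equation}
By \eqref{eq:balance}, $\|w_t\|_\infty\le2AT+\osc_t(1)$. Hence
\[
Y^2\le T\,\E\int_0^\tau\|w_t\|_\infty^2\dd t\le C(1+Y),
\]
and so $Y\le C$. This proves \eqref{eq:osc} with the integrals stopped at $\tau$. The remaining parts are $O(N^{-2})$, because $\|w\|_\infty\le CN$ and $\PP(\tau<T)\le CN^{-4}$.
\end{proof}

To describe the limit of $(w,\Lambda)$, let $\chi(y):=\lfloor y\rfloor+\frac12-y$. Given $\alpha\in\cU$, $\xi\in[0,1]$ and a bounded function $\gamma$, let $Z=Z[\alpha,\xi,\gamma]\in W^{1,2}_4([0,T]\times\T)$ solve
\begin{equation}\label{eq:Z}
\partial_sZ=\tfrac12\rho[\alpha]^2\,\partial_\zeta^2Z-\gamma_s\,\chi(\zeta-\xi),\qquad Z(0,\cdot)=0 .
\end{equation}
By Theorem~\ref{thm:pde}(b), compactness and uniqueness, $Z$ and $\partial_\zeta Z$ depend continuously on $(\alpha,\xi,\gamma)$ in the uniform norm. Here $\gamma$ ranges over $\{|\gamma|\le2A\}$ with the weak topology. The function $H-(\zeta-\xi)$ solves the homogeneous equation with datum $\chi(\zeta-\xi)$. Duhamel's formula therefore gives
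\begin{equation}\label{eq:ZH}
Z(s,\xi)=-\int_0^s\gamma_tH(t,\xi;s,\xi)\dd t,\qquad\Gamma_s-\partial_\zeta Z(s,\xi)=\int_0^s\gamma_t\,\partial_\zeta H(t,\xi;s,\xi)\dd t .
\end{equation}

\begin{lemma}\label{lem:ident}
With $Z=Z[u,\xi_i,\gamma]$, defined path by path,
\[
\E\Big[\int_0^T\big|w^i_t-\Gamma_t+\partial_\zeta Z(t,\xi_i)\big|\dd t+\sup_t\big|\Lambda^i_t-Z(t,\xi_i)-\tfrac12\Gamma_t\big|\Big]=o(1),
\]
uniformly in the profile, in $i$ and in $\gamma$.
\end{lemma}

\begin{proof}
\textbf{Step 1: an approximate linear equation.} Put $w^N(t,\zeta):=w_t^{\lceil N\zeta\rceil}$. Let $\phi$ be one of the functions $1$, $y$, $\cos2\pi ky$, $\sin2\pi ky$, and let $\kappa=\phi(1)-\phi(0)$. Write \eqref{eq:ito} with $\Phi'=\phi$ for $\tilde X$ and for $X$, subtract, and multiply by $N$. The Taylor remainders are $O(N|\Delta|^2+|\Delta|)=O(1/N)$ by \eqref{eq:l2}. We obtain
\begin{equation}\label{eq:linN}
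\begin{split}
\int_{\xi_i}^{\xi_i+1}\big(w^N\phi(x^N)\big)(t,\zeta)\dd\zeta+\kappa\Lambda^i_t={}&\int_0^t\!\!\int_\T w^N\big(u\phi'+\tfrac12\phi''\big)(x^N)\dd\zeta\dd s\\
&+\int_0^t\gamma_s\,\phi(X^i_s+1)\dd s+M^\phi_t+O(1/N),
\end{split}
\end{equation}
where $M^\phi=N\sum_{j=i+1}^{i+N}\int(\phi(\tilde X^j)-\phi(X^j))\dd B^j$. By Lemma~\ref{lem:osc},
\[
\E\langle M^\phi\rangle_T\le C_\phi N^2\,\E\int_0^T|\Delta_t|^2\dd t\le C_\phi/N,\qquad\E\sup_t\|w^N(t)\|_{L^2(\T)}^4\le C .
\]
Taking $\phi(y)=y$ in \eqref{eq:linN}, we see that $\sup_t|\Lambda^i_t|$ is bounded in $L^2(\PP)$. The random variable in the statement is therefore bounded in $L^2(\PP)$, and it suffices to show that it tends to zero in probability.

\textbf{Step 2: compactness.} Suppose that along some sequence this variable exceeds $\varepsilon$ with probability at least $\varepsilon$. By \eqref{eq:osc},
\[
\int_0^T\|w_t\|_\infty^2\dd t+\sum_{m\ge0}\frac{2^{-m/2}}{2^{-m}+N^{-1/3}}\int_0^T\osc_t(2^{-m})^2\dd t
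\]
has bounded expectation. As in the proof of Proposition~\ref{prop:flow}, we can choose one sample point for each $N$ with the following properties: the variable exceeds $\varepsilon$, the displayed quantity stays bounded, each $M^\phi$ tends to zero uniformly, and $\|x^N-x[u]\|_\infty\to0$. The rest of the argument is deterministic.

Along a subsequence, $u\to\alpha$ in $\cU$, $\xi_i\to\xi$, and the functions $\gamma$ converge weakly to a limit, again written $\gamma$. Thus $x^N\to x:=x[\alpha]$ uniformly.

By \eqref{eq:l2}, $w^N$ is bounded in $L^\infty(0,T;L^2(\T))$. For periodic $\phi$, the left-hand side of \eqref{eq:linN} is then uniformly Lipschitz in $t$ up to $o(1)$. We may assume that it converges uniformly. The corresponding functions $\phi(x(t,\cdot))$ span a dense subspace of $L^2(\T)$. Hence there is $w\in L^\infty(0,T;L^2(\T))$ such that
\begin{equation}\label{eq:weakconv}
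w^N(t_N,\cdot)\rightharpoonup w(t,\cdot)\quad\text{in }L^2(\T)\quad\text{whenever }t_N\to t .
\end{equation}

For fixed $\eta$, the averages $\eta^{-1}\int_\zeta^{\zeta+\eta}w^N(t,\cdot)$ are bounded and converge uniformly in $\zeta$ for each $t$. For large $N$ they are within $\osc_t(2\eta)$ of $w^N(t,\zeta)$. Since
\[
\limsup_N\int_0^T\osc_t(2^{-m})^2\dd t=O(2^{-m/2}),
\]
we conclude that $\int_0^T\|w^N(t)-w(t)\|_\infty^2\dd t\to0$.

We can now pass to the limit in \eqref{eq:linN}, including in the product $w^Nu$. By \eqref{eq:weakconv} and the case $\phi(y)=y$, the functions $\Lambda^i$ converge uniformly to some $\Lambda$. For all our test functions,
\begin{equation}\label{eq:lin}
\int_\xi^{\xi+1}\big(w\phi(x)\big)(t,\zeta)\dd\zeta+\kappa\Lambda_t=\int_0^t\!\!\int_\T w\big(\alpha\phi'+\tfrac12\phi''\big)(x)\dd\zeta\dd s+\int_0^t\gamma_s\,\phi\big(x(s,\xi)+1\big)\dd s .
\end{equation}

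\textbf{Step 3: uniqueness for \eqref{eq:lin}.} Let $\hat w$ be the difference of two solutions in $L^\infty(0,T;L^2(\T))$. With $F$ as in \eqref{eq:F}, set $\nu:=\hat w(t,F)\partial_yF$. The periodic test functions show that
\[
\partial_t\nu=\tfrac12\partial_y^2\nu-\partial_y\big(\alpha(t,F)\nu\big),\qquad\nu(0,\cdot)=0 .
\]
Duhamel's formula gives $\|\nu(t)\|_{L^2}\le C\int_0^t(t-s)^{-1/2}\|\nu(s)\|_{L^2}\dd s$, so $\nu=0$. The case $\phi(y)=y$ then determines $\Lambda$.

\textbf{Step 4: identification.} Let $Z=Z[\alpha,\xi,\gamma]$. We check that
\[
w^*:=\Gamma-\partial_\zeta Z,\qquad\Lambda^*:=Z(\cdot,\xi)+\tfrac12\Gamma
\]
solve \eqref{eq:lin}. On $[\xi,\xi+1]$ put $W:=Z+\Gamma\cdot(\frac12-\zeta+\xi)$. By \eqref{eq:Z},
\[
\partial_\zeta W=-w^*,\qquad\partial_tW=-\tfrac12\rho^2\partial_\zeta w^*,\qquad W(\cdot,\xi)=\Lambda^*,\qquad W(\cdot,\xi+1)=\Lambda^*-\Gamma .
\]
For $\psi$ with $\psi(t,\zeta+1)=\psi(t,\zeta)+\kappa$, integration by parts gives
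\[
\int_\xi^{\xi+1}(w^*\psi)(t,\zeta)\dd\zeta+\kappa\Lambda^*_t=\int_0^t\!\!\int_\xi^{\xi+1}\big(w^*\partial_s\psi+\partial_sW\,\partial_\zeta\psi\big)\dd\zeta\dd s+\int_0^t\gamma_s\,\psi(s,\xi+1)\dd s .
\]
This is immediate for smooth $Z$ and $\psi$. It extends by approximation to $Z\in W^{1,2}_4$ and to $\psi$ with first derivatives in $L^4$. Take $\psi=\phi(x)$. By \eqref{eq:flow}, the integrand on the right is
\[
\phi'(x)\Big(\alpha w^*-\tfrac12\partial_\zeta(\rho w^*)\Big).
\]
It is periodic. One more integration by parts, with $\rho\,\partial_\zeta x=1$, gives \eqref{eq:lin}.

Thus $(w,\Lambda)=(w^*,\Lambda^*)$. By Step 2 and the continuity of $Z$ in its parameters, the variable in the statement tends to zero at the chosen sample points. This contradicts their choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:response}]
Write $J^i=J^i_0+J^i_1$, where $J^i_0$ contains the terms in $f$ and $g$. Let $\gamma:=v-u^i$ and
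\[
u^{(k)}:=\Big(u^i+\frac kN\gamma,\ u^{-i}\Big),\qquad0\le k\le N .
\]
These are profiles, because $U$ is an interval. They differ from $u$ only on a strip of width $1/N$. The maps $x[\cdot]$ and $p[\cdot]$ are uniformly continuous on the compact set $\cU$, so
\begin{equation}\label{eq:strip}
\max_k\big(\|x[u^{(k)}]-x[u]\|_\infty+\|p[u^{(k)}]-p[u]\|_\infty\big)=o(1),
\end{equation}
with a deterministic bound. Together with Proposition~\ref{prop:flow} and (A.2), this gives
\[
J^i_0(v,u^{-i})-J^i_0(u)=\E\int_0^T\big[f(t,\xi_i,\bar x_t,v_t)-f(t,\xi_i,\bar x_t,u^i_t)\big]\dd t+o(1).
\]

Next apply Lemmas~\ref{lem:osc} and \ref{lem:ident} to the passage from $u^{(k)}$ to $u^{(k+1)}$. All data below are evaluated at $\xi_i$. By (A.4),
\[
N\big(J^i_1(u^{(k+1)})-J^i_1(u^{(k)})\big)=\E\int_0^T\Big[h^+\dd\Lambda^i+h^-\dd\Lambda^{i-1}+\partial_xV(t,X^i_t)\,w^i_t\dd t\Big]+O(1/N),
\]
since the Taylor remainder is at most $L|w^i||\Delta^i|$. By \eqref{eq:balance}, $\Lambda^{i-1}=\Lambda^i-\Gamma+w^i/N$, and $\sup_t|w^i_t|/N$ tends to zero in mean by \eqref{eq:osc} and \eqref{eq:l2}.

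Integrate by parts in the first two terms, and use Lemma~\ref{lem:ident} and Proposition~\ref{prop:flow}. With $Z=Z[u^{(k)},\xi_i,\gamma]$ and $x=x[u^{(k)}]$, the right-hand side equals, up to $o(1)$,
\[
\E\Big[\int_0^T\tfrac12(h^+-h^-)\gamma\dd s+h(T)Z(T,\xi_i)+\int_0^T\Big(-\partial_sh\,Z+\partial_xV(s,x)\,(\Gamma-\partial_\zeta Z)\Big)(s,\xi_i)\dd s\Big].
\]
By \eqref{eq:ZH} and Fubini's theorem, this is $\E\int_0^T\gamma_t\,p[u^{(k)}](t,\xi_i)\dd t$. The error is uniform in $k$. Averaging over $k=0,\dots,N-1$ and using \eqref{eq:strip}, we obtain
\[
J^i_1(v,u^{-i})-J^i_1(u)=\E\int_0^Tp[u](t,\xi_i)(v_t-u^i_t)\dd t+o(1).\qedhere
\]
\end{proof}

\section*{Appendix}

The space $W^{1,2}_4$ consists of the functions that lie in $L^4$ together with one time derivative and two space derivatives. We use the following classical facts.

\begin{theorem}\label{thm:pde}
Let $D$ be uniformly H\"older continuous on $[0,T]\times\R$ and lie between two positive constants. The constants in (a) and (b) depend only on these bounds and on an upper bound for $T$.
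\begin{enumerate}
\item[(a)] {\rm(\cite[Ch.~1]{Friedman}, \cite[Ch.~IV, \S\S11--14]{LSU}.)} The operator $\partial_s-D\partial_\zeta^2$ has a positive fundamental solution $G(t,y;s,\zeta)$, which represents the classical solutions of at most linear growth. For $k=0,1,2$, the function $\partial_\zeta^kG$ is continuous on $\{t<s\}$, and
\[
|\partial_\zeta^kG(t,y;s,\zeta)|\le C(s-t)^{-(1+k)/2}\exp\Big(-\frac{(\zeta-y)^2}{C(s-t)}\Big).
\]
\item[(b)] {\rm(\cite[Theorem~IV.9.1 and Lemma~II.3.3]{LSU}.)} Let $D$ be periodic. For a bounded periodic source and a $C^2$ periodic initial datum, there is a unique solution $Z\in W^{1,2}_4([0,T]\times\T)$, and it is given by Duhamel's formula. Its norm, and H\"older norms of $Z$ and $\partial_\zeta Z$, are bounded by a constant times the norms of the data.
\item[(c)] {\rm(\cite{Aronson}.)} Let $b$ be measurable with $|b|\le A$. If $\psi$ is a periodic classical solution of $\partial_t\psi+\frac12\partial_y^2\psi+b\,\partial_y\psi=0$ with $\psi(s,\cdot)=\phi\ge0$, where $0<s\le T$, then
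\[
C^{-1}q_{s/C}*\phi\le\psi(0,\cdot)\le Cq_{Cs}*\phi,
\]
where $C$ depends only on $A$ and an upper bound for $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:price}]
\textbf{Step 1: bounds on $H$.} Let $D=\rho^2/2$. Affine functions solve the equation in \eqref{eq:H}. Therefore
\[
H=\zeta-\xi+\int G\,\chi(y-\xi)\dd y,\qquad\partial_\zeta^2H=\int\partial_\zeta^2G\,\big(\lfloor y-\xi\rfloor-\lfloor\zeta-\xi\rfloor\big)\dd y .
\]
The last bracket is bounded by $1+|y-\zeta|$, and it vanishes when $|y-\zeta|<\operatorname{dist}(\zeta,\xi+\Z)$. Theorem~\ref{thm:pde}(a) gives
\begin{equation}\label{eq:Hbounds}
|H-\zeta+\xi|\le\frac12,\qquad|\partial_\zeta H|\le\frac C{\sqrt{s-t}},\qquad|\partial_\zeta^2H|\le\frac C{s-t}\exp\Big(-\frac{\operatorname{dist}(\zeta,\xi+\Z)^2}{C(s-t)}\Big).
\end{equation}
In particular $\|\partial_\zeta^2H\|_{L^1(\T)}\le C(s-t)^{-1/2}$. It also follows that $p[\alpha]$ is bounded and, by dominated convergence, continuous.

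\textbf{Step 2: dependence on the coefficient.} Let $\tilde H$ correspond to a second coefficient $\tilde D$. The difference $H-\tilde H$ is bounded and tends to zero almost everywhere as $s\downarrow t$. Hence
\begin{equation}\label{eq:duhamel}
(H-\tilde H)(t,\xi;s,\zeta)=\int_t^s\!\!\int_\R G(r,y;s,\zeta)\,(D-\tilde D)(r,y)\,\partial_y^2\tilde H(t,\xi;r,y)\dd y\dd r .
\end{equation}
Let $m=(s+t)/2$. Use the $L^1(\T)$ bound on $\partial_y^2\tilde H$ for $r<m$ and the uniform bound for $r>m$. For $k=0,1$ we get
\begin{align*}
|\partial_\zeta^k(H-\tilde H)|&\le C\|D-\tilde D\|_\infty\Big(\int_t^m\frac{\mathrm{d}r}{(s-r)^{(1+k)/2}(r-t)^{1/2}}+\int_m^s\frac{\mathrm{d}r}{(s-r)^{k/2}(r-t)}\Big)\\
&\le C\|D-\tilde D\|_\infty(s-t)^{-k/2}.
\end{align*}
By \eqref{eq:price}, (A.3) and (A.4),
\begin{equation}\label{eq:pstab}
\|p[\alpha]-p[\tilde\alpha]\|_\infty\le CL\big(\|\rho-\tilde\rho\|_\infty+\|x-\tilde x\|_\infty\big).
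\end{equation}
With Proposition~\ref{prop:flow}, this proves continuity in $\alpha$. In the diagonal values of $H$ and $\partial_\zeta H$, replacing $\xi$ by $\xi+c$ amounts to replacing $D$ by $D(\cdot,\cdot+c)$. The same estimate therefore gives the modulus of continuity in $\xi$.

\textbf{Step 3: proof of \eqref{eq:lip}.} Let $z=x[\alpha]-x[\tilde\alpha]$. For a smooth periodic $\phi$, let $\psi$ solve
\[
\partial_t\psi+\tfrac12\rho\tilde\rho\,\partial_\xi^2\psi=0\quad\text{on }[0,s],\qquad\psi(s,\cdot)=\phi .
\]
By \eqref{eq:diff},
\[
\int_\T\partial_\xi z(s,\xi)\,\phi(\xi)\dd\xi=-\int_0^s\!\!\int_\T(\alpha-\tilde\alpha)\,\partial_\xi\psi\dd\xi\dd t .
\]
Theorem~\ref{thm:pde}(a), in reversed time, gives $\|\partial_\xi\psi(t)\|_{L^1(\T)}\le C(s-t)^{-1/2}\|\phi\|_{L^1(\T)}$. Thus
\[
\|\partial_\xi z\|_\infty\le C\sqrt T\,\|\alpha-\tilde\alpha\|_\infty .
\]
Moreover $|\int_\T z(s,\xi)\dd\xi|\le T\|\alpha-\tilde\alpha\|_\infty$ and $\rho-\tilde\rho=-\rho\tilde\rho\,\partial_\xi z$. Inserting these bounds into \eqref{eq:pstab} proves \eqref{eq:lip}.
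\end{proof}

\end{document}
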